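# The Round and Sample Complexity of Multivalid Conformal Prediction by Patching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm `BatchMVP` of Jung, Noarov, Ramalingam and Roth obtains coverage conditional on both group membership and the predicted threshold, by greedily patching a model on one calibration set. For $\rho$-Lipschitz scores and error $\alpha$, they showed that $O(\rho^3/\alpha^2)$ rounds and $\tilde O(\rho^9/\alpha^6)$ samples suffice. We determine how far these bounds can be improved. (1) The bound on rounds is optimal up to a constant factor. (2) The sample complexity of the algorithm is $\rho^5/\alpha^4$, up to one logarithmic factor. The minimax exponent of $1/\alpha$ for the underlying problem is only $3/2$.

The transition is abrupt. Above it, the output has error at most $1.1\alpha$ with high probability. Just below it, `BatchMVP` can pass its own stopping test and return a model with coverage zero on a group and threshold pair of constant probability. Both lower bounds hold from a constant initial model.

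## 1 Introduction

Let $(x,y)$ be drawn from an unknown distribution, and let $s(x,y)\in[0,1]$ be a non-conformity score. A threshold model $f:\mathcal X\to[0,1]$ defines prediction sets $\mathcal T^f(x)=\{y:s(x,y)\le f(x)\}$. For a target rate $q$ and a finite collection of groups $\mathcal G\subseteq2^{\mathcal X}$, *multivalid* coverage asks that
$$\Pr[y\in\mathcal T^f(x)\mid x\in g,\ f(x)=\tau]\approx q$$
for all groups $g$ and thresholds $\tau$.

Jung, Noarov, Ramalingam and Roth [JNRR23] obtain this guarantee with a simple loop. Their algorithm `BatchMVP` finds the pair $(g,\tau)$ with the largest weighted coverage error, moves that pair's threshold to its own $q$-quantile, and repeats. Earlier analyses of such loops drew fresh data in each round or added noise. They deliberately analyze the version one would run in practice, which reuses a single sample.

They also identify the main obstacle. Convergence depends on the smoothness of the scores, and an empirical distribution is not smooth. Their resulting bounds are large, although the algorithm stops quickly in their experiments. We show that the obstacle is real and determine its cost.

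### 1.1 Our Results

The following bounds use the grid size $m=\Theta(\rho^2/\alpha)$ of [JNRR23] and polynomially many groups.

| | [JNRR23] | This paper |
|---|---|---|
| Rounds | $O(\rho^3/\alpha^2)$ | $\Omega(\rho^3/\alpha^2)$ |
| Samples | $\tilde O(\rho^9/\alpha^6)$ | $\Omega(\rho^5/\alpha^4)$ and $O(\rho^5\log(\rho/\alpha)/\alpha^4)$ |

**Rounds.** Even with exact access to the distribution, `BatchMVP` can take $\Omega(\rho^3/\alpha^2)$ rounds (Theorem 3.3). On a much coarser grid it need not halt at all (Proposition 3.5).

**Samples.** We reduce the sufficient sample size by a factor of $\rho^4/\alpha^2$ (Theorem 4.1). Our main result is a matching lower bound (Theorem 4.2). On the hard instance every iterate has true error at least $3\alpha$, so early stopping cannot recover the guarantee. The final iterate has constant error.

The failure has two stages. During a long legitimate run, the algorithm's greedy choices gather sample points whose scores all lie between two adjacent grid points. It then moves this cluster back and forth $\Omega(n)$ times. These extra moves lower the threshold on regions that contain no calibration data.

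**Scope.** These are worst-case results about `BatchMVP` and its rule for choosing a patch. The lower bounds assume $q\ge1/2$, $\rho\ge8$, and that $\alpha$ is small given $q$ and $\rho$.

### 1.2 Additional Related Work

Multicalibration and iterative algorithms for it are due to Hébert-Johnson et al. [HKRR18]. Noarov and Roth [NR23] extend patching to elicitable properties. Collina et al. [CLNR26] show that the minimax sample complexity in the weighted $\ell_2$ metric is $\tilde\Theta(\alpha^{-3/2})$ for polynomially many groups. Their result covers quantiles with bounded densities, and their upper bound uses randomized predictors. For means, deterministic predictors also attain the optimal rate [NR26]. To our knowledge, the sample exponent of `BatchMVP` was previously known only to lie between $3/2$ and $6$.

Hu, Peale and Shen [HPS24] prove upper bounds for a related boosting algorithm under data reuse. Overfitting of multicalibration boosting has been observed experimentally [GKSZ22, YL26]. Lower bounds specific to other procedures appear in [CGK+26, GL26].

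Our upper bound keeps the idea from [JNRR23] of counting the reachable models. Our lower bound borrows two general ideas. From adaptive data analysis [DFH+15, BH15] we take the accumulation of information through near-ties. From stochastic convex optimization [SSSS09, AKL21] we take the use of sets that the sample misses.

## 2 Preliminaries

We write $\mathcal S$ for the distribution of $(x,s)$ and $\hat{\mathcal S}$ for the empirical distribution of $n$ independent draws. We call $\mathcal S$ *$\rho$-Lipschitz* if the score has density at most $\rho$ conditional on each $x$. This forces $\rho\ge1$. Throughout, $r=1-q$.

Thresholds are multiples of $1/m$. We call the threshold $v/m$ *level $v$*, and the interval $((v-1)/m,v/m]$ *bin $v$*. A point is *covered* at level $v$ if $s\le v/m$. Under a distribution $\nu$, a set $B\subseteq\mathcal X$ has *mass* and *imbalance*
$$w_\nu(B)=\nu(x\in B),\qquad b_\nu(B,v)=\nu(x\in B,\ s\le v/m)-q\,w_\nu(B).$$
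The imbalance is nondecreasing in $v$. We omit the subscript when $\nu=\mathcal S$.

**Definition 2.1.** The *cell* $(g,v)$ of a model $f$ is $B=\{x\in g:f(x)=v/m\}$. Its *error* is $b_\nu(B,v)^2/w_\nu(B)$, or zero if its mass is zero. The error of a group is the sum of the errors of its cells. We write $\mathrm{Err}_\nu(f)$ for the largest error of any group.

The condition $\mathrm{Err}_\nu(f)\le\alpha$ is exactly the $\alpha$-approximate quantile multicalibration of [JNRR23].

> **Algorithm `BatchMVP` on $\nu$ [JNRR23].** Round the initial model $f$ to the grid. While $\mathrm{Err}_\nu(f)>\alpha$, choose a cell $B$ of largest error and *patch* it: move all of $B$ to a level $v$ minimizing $|b_\nu(B,v)|$.

The original description leaves ties unspecified. Among minimizing levels we take the one nearest to the current level. All our results hold however ties between cells are broken.

We call the grid *standard* if $\rho^2/(2\alpha)\le m\le8\rho^2/\alpha$. The endpoints are the two choices made in [JNRR23].

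We use the following form of the Chernoff bound [Oka58]. For any fixed event $E$, with probability at least $1-2\exp(-n\zeta^2)$,
$$\Big|\sqrt{\hat{\mathcal S}(E)}-\sqrt{\mathcal S(E)}\Big|\le\zeta.\tag{1}$$

## 3 The Number of Rounds

### 3.1 Algorithmic Preliminaries

We begin with some facts about cells. Omitted proofs are in the appendix.

**Lemma 3.1.** Fix a level.

(a) The error of a disjoint union is at most the sum of the errors of its parts.

(b) Under $\hat{\mathcal S}$, the error strictly increases if we add a covered point to a set of positive imbalance, or an uncovered point to a set of negative imbalance. It strictly decreases if we add an uncovered point to a set of imbalance at least $1/n$.

(c) If (1) holds for the covered and the uncovered part of a set, then the square roots of its true and empirical errors differ by at most $2\zeta$.

We measure progress by a discrete version of pinball loss:
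$$\Phi_\nu(f)=\frac1m\,\mathbb E_\nu\sum_{v=1}^{mf(x)}\left(\frac{\mathbf 1[s\le (v-1)/m]+\mathbf 1[s\le v/m]}2-q\right)\in[-q,r].$$
It decreases under an approximate smoothness condition, which an empirical distribution can satisfy.

**Lemma 3.2.** Let $\alpha\le1/100$ and $m\ge\rho^2/(2\alpha)$, and suppose $\nu(s=0)=0$. Let a cell $B$ have mass $w$, imbalance $\pm b$ with $b>0$, and error at least $\alpha/(m+1)$. Suppose that every union $I$ of $\ell$ consecutive bins satisfies
$$\nu(x\in B,\ s\in I)\le1.05\,\ell\rho w/m+0.05\,b.\tag{2}$$
Then patching $B$ decreases $\Phi_\nu$ by at least $\alpha/(18\rho(m+1))$.

### 3.2 A Matching Lower Bound

**Theorem 3.3.** For each $q\in[1/2,1)$ there is $c>0$ with the following property. For every $\rho\ge8$, every sufficiently small $\alpha$ and every standard grid, there are a $\rho$-Lipschitz $\mathcal S$ and a finite $\mathcal G$ such that `BatchMVP` on $\mathcal S$, started from $f\equiv1/2$, takes at least $c\rho^3/\alpha^2$ rounds.

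The instance is a *conveyor*. Many overcovered sets, called travelers, each need a much lower threshold. Every group containing a traveler also contains an anchor, whose high score density allows only a short step. A second patch returns the anchor so that it can be used again.

We first start from a *prepared* model, which assigns each part of the feature space a specified level. Lemma 4.5 replaces it by a constant.

**Parameters.** Let $\gamma>0$ be a small constant depending only on $q$, and set
$$W=\lfloor m/5\rfloor,\qquad \varepsilon=\frac{3\alpha}W,\qquad R=\big\lfloor\gamma(\rho^2/\varepsilon)^{1/3}\big\rfloor,\qquad p=\frac\gamma R,$$
$$\sigma=\sqrt{2\varepsilon p},\qquad K=\Big\lfloor\frac\gamma\sigma\Big\rfloor,\qquad D=\Big\lceil\frac{\sigma m}{\rho p}\Big\rceil,\qquad\kappa=\frac\sigma D.$$
In all lower bound arguments, asymptotic notation refers to $\alpha\to0$ with $q,\rho,\gamma$ fixed. Thus
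$$p=\Theta(\alpha^{2/3}),\qquad\sigma=\Theta(\alpha^{4/3}),\qquad\kappa=\Theta(\alpha^{5/3}),\qquad\varepsilon=\Theta(\alpha^2).$$
Substitution gives $R\sigma/p\le\sqrt2\gamma\rho$ and $RK=(1+o(1))\gamma^2\rho/(\sqrt2\varepsilon)$. Hence, for small $\alpha$,
$$RD\le2\gamma m,\qquad RK\ge\frac{\gamma^2\rho}{2\varepsilon},\qquad\varepsilon\le\frac{31\alpha^2}{\rho^2}.\tag{3}$$

Put $v_i=\lfloor m/3\rfloor-iD$ for $0\le i\le R$, and $u=v_R$. The *working levels* are $v_0,\dots,v_R$ and $u-1$. They lie in $[m/4,m/3]$.

**Classes.** The feature space is a disjoint union of *classes*. A score is *low* if it is uniform on $[0,1/8]$, and *high* if it is uniform on $[7/8,1]$. Levels in $[m/8,7m/8]$ are *middle* levels. Below, $0\le i<R$ and $1\le k\le K$.

- There are $W$ low *alarm packets* of mass $\varepsilon/r^2$, at distinct levels in $[0.6m,0.85m]$.
- Each working level $v$ holds a *ballast* class $N_v$ of mass $4p$. Its scores are low with probability $q$ and high otherwise, so its imbalance is zero at all middle levels.
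- Each *traveler* $\tau_k$ is low, has mass $\sigma/r$, and starts at $v_0$.
- Each *key* $Z_i$ is low, has mass $\sigma/r$, and starts at $v_i$.
- Each *anchor* $A_i$ has mass $2p$ and starts at $v_i$. Its features contain independent fair bits $\xi_1,\dots,\xi_K$, and $A_{i,k}$ is the half with $\xi_k=1$.

All features in $A_i$ have the same score distribution. It has density $\kappa m/p\le\rho$ on bins $v_{i+1},\dots,v_i+1$. The remaining probability is divided between low and high scores so that
$$b(A_{i,k},v)=-\sigma+(v-v_i)\kappa\qquad\text{for }v_{i+1}-1\le v\le v_i+1.\tag{4}$$
This is possible because $\sigma/p=o(1)$. Travelers and keys have imbalance $\sigma$ at all middle levels.

These classes, together with those added later, have total mass at most an absolute constant times $\gamma/r^2$. Unused mass goes to a low class that belongs to no group.

**Groups.** The group with *core* $X$ and *home* $v$ is the union of $X$ and the ballast at all working levels other than $v$. The ballast dilutes its cells away from home. We use three kinds of group:

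- the *move* group $(k,i)$, with core $\tau_k\cup Z_i\cup A_{i,k}$ and home $v_i$;
- the *reset* group $i$, with core $Z_i\cup A_i$ and home $v_{i+1}$;
- the *alarm*, which is the union of the alarm packets.

The alarm has error $3\alpha$, which keeps the algorithm running. Each of its cells has error only $\varepsilon$, so the algorithm prefers to work elsewhere.

We say that site $i$ is *idle* if all of $Z_i\cup A_i$ is at $v_i$. It is *busy with $k$* if $Z_i\cup A_{i,k}$ is at $v_{i+1}$, the rest of $A_i$ is at $v_i$, and $\tau_k$ is below $v_i$.

**Lemma 3.4.** Run `BatchMVP` on $\mathcal S$ from the prepared model. Its first $2RK$ patches consist of one move and one reset for each pair $(k,i)$. Afterwards every traveler is at $u$ and every site is idle.

By (3), $RK\ge\gamma^2\rho^3/(62\alpha^2)$. Theorem 3.3 therefore follows from Lemmas 3.4 and 4.5.

The alarm also shows why a fine grid is needed.

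**Proposition 3.5.** Let $\rho\ge8$, let $\alpha$ be small, and let $\rho/\sqrt\alpha\le m\le\rho^2/(300\alpha)$. There are a $\rho$-Lipschitz $\mathcal S$, two groups and an initial model for which `BatchMVP` on $\mathcal S$ never halts.

## 4 Out of Sample Generalization

### 4.1 An Improved Upper Bound

The analysis in [JNRR23] compares true and empirical pinball losses additively. We instead verify (2) on the sample, which needs only relative accuracy.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $\mathcal S$ be $\rho$-Lipschitz, $\alpha\le1/100$, $m\ge\rho^2/(2\alpha)$, and
$$n\ge C\,\frac m\alpha\left(\frac{\rho m}\alpha\log(m|\mathcal G|)+\log\frac1\delta\right).$$
For any fixed initial model, with probability at least $1-\delta$, `BatchMVP` on $\hat{\mathcal S}$ halts within $20\rho m/\alpha$ rounds and returns $f$ with $\mathrm{Err}_{\mathcal S}(f)\le1.1\alpha$.

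### 4.2 A Matching Lower Bound

**Theorem 4.2.** For each $q\in[1/2,1)$ there is $c>0$ with the following property. Let $\rho\ge8$, let $\alpha$ be sufficiently small, let the grid be standard, and let
$$\alpha^{-7/2}\le n\le c\rho^5/\alpha^4.$$
There are a $\rho$-Lipschitz $\mathcal S$ and at most $n^5$ groups such that, with probability $1-o(1)$, the run of `BatchMVP` on $\hat{\mathcal S}$ from $f\equiv1/2$ satisfies the following.

1. Every iterate $f_t$ has $\mathrm{Err}_{\mathcal S}(f_t)\ge3\alpha$.
2. The run halts, and its output $f$ has a cell of true mass at least $c$ and true coverage $0$. In particular, $\mathrm{Err}_{\mathcal S}(f)\ge c/4$.

To compare the two theorems, allow up to $(\rho/\alpha)^{25}$ groups. Let $n_0$ be the least integer such that, for all $n\ge n_0$ and all $\rho$-Lipschitz instances, `BatchMVP` returns a model of true error at most $2\alpha$ with probability $0.9$. Under the assumptions of Theorem 4.2,
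$$n_0=\Omega(\rho^5/\alpha^4)\qquad\text{and}\qquad n_0=O\big(\rho^5\log(\rho/\alpha)/\alpha^4\big),$$
with constants independent of $\rho$.

The construction explains this threshold. A cluster of $\Theta(\varepsilon n)$ sample points can outweigh an alarm cell. The conveyor makes $\Theta(\rho/\varepsilon)$ moves, and we arrange for each move to be able to collect one point. So the cluster can be built whenever $n\lesssim\rho/\varepsilon^2$.

**Additional classes.** Give every feature an independent uniform *tag* in $\{1,\dots,n^3\}$. An *atom* of a set is its subset with a given tag. We add the following classes to the conveyor.

- For each *color* $\chi\in\{1,2,3\}$ and each $i<R$, a *reservoir* $P_{\chi,i}$ of mass $p$ starts at $v_i$. Its *rare part* has mass $rp/(1-1/m)$, and scores there are uniform on bin $u$ with probability $1/m$ and high otherwise. The rest is its *low part*. A reservoir has imbalance zero at all middle levels $v\ge u$. Write $P_\chi=\bigcup_iP_{\chi,i}$.
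- A low class $F$ of mass $\gamma$ starts at $u$. A high class $U$ of mass $2\gamma$ starts at $u-1$.
- A high class $V$ of mass $\gamma$ and a low class $V'$ of mass $\gamma q/r$ start at $u$. Their union has imbalance zero at all middle levels.

For $1\le\ell\le n$, let $F_\ell$ and $V_\ell$ be the parts of $F$ and $V$ with tag congruent to $\ell$ modulo $n$.

**Requests.** Let $j=\lceil0.3\,\varepsilon n/r^2\rceil$ and $h=\lfloor8rj\rfloor$. A *request* specifies a color and a part, rare or low. We make:

- $3j$ requests of color 1, of which $\lfloor6rj\rfloor$ are rare;
- $j$ requests of color 2, of which $h-\lfloor6rj\rfloor$ are rare;
- $j+1$ requests of color 3, all low.

These counts are feasible because $r\le1/2$. By (3), $5j+1\le RK$ when $c\le\gamma^2r^2/4000$. We assign the requests to distinct pairs $(k,i)$.

**Additional groups.** Add all reservoirs $P_{\chi,i'}$ with $i'<i$ to the core of move group $(k,i)$. If $(k,i)$ has a request of color $\chi$, replace this group by a family of groups. The family has one member for each atom of the requested part of $P_{\chi,i}$, with that atom added to the core. Then add:

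- *down* groups, with home $u$ and core $P_1\cup P_2\cup V_\ell\cup a\cup a'$, for every $\ell$ and all distinct atoms $a,a'$ of $F_\ell$;
- *up* groups, with home $u-1$ and core $P_1\cup P_2\cup a$, for every atom $a$ of $U$;
- the *exit* group, with home $u$ and core $P_1\cup P_3$;
- the group $g^*=V\cup V'$.

There are $(1/2+o(1))n^5$ groups in all. Call $\ell$ *good* if $F_\ell$ contains at least two sample points and $V_\ell$ contains none.

Appendix B defines an event $\mathcal E$ of probability $1-o(1)$ on which at least $\gamma^2n/5$ indices are good. The next two lemmas describe the run on $\hat{\mathcal S}$ from the prepared model, given $\mathcal E$.

**Lemma 4.3 (Collection).** The first $2RK$ patches are moves and resets, as in Lemma 3.4. They deliver to level $u$ exactly one sample point for each request. This point has the requested color and comes from the requested part. If the request is rare, its score is in bin $u$.

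**Lemma 4.4 (Oscillation).** The algorithm next moves every good $V_\ell$ to level $u-1$, where it stays. It does so before patching any alarm packet, and it never moves $V'$. It eventually halts.

The last lemma removes the prepared model from both constructions.

**Lemma 4.5 (Loading).** Either instance can be enlarged by further classes and $O(\alpha^{-4/3})$ further groups so that the following holds. From $f\equiv1/2$, the algorithm first brings all the classes described above to their prepared levels. Until then, every iterate has true error at least $3\alpha$. The run then continues as in Lemma 3.4, or, with probability $1-o(1)$, as in Lemmas 4.3 and 4.4.

*Proof of Theorem 4.2.* After loading, the alarm has true error $3\alpha$ until one of its packets is patched. From then on, the cell $(g^*,u-1)$ contains every good $V_\ell$ and is contained in $V$. Its mass is at least $\gamma^3/5$, and its coverage is zero because $V$ is high. Its error therefore exceeds $3\alpha$ for small $\alpha$. Both claims follow. ∎

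## References

[AKL21] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT 2021.

[BH15] A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML 2015.

[CGK+26] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, P. Tankala. Agnostic learning by imitating. arXiv:2611.05346.

[CLNR26] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.

[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[GKSZ22] P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT 2022.

[GL26] I. Globus-Harris, I. Livni Navon. Augmented feature boosting for multicalibration. arXiv:2609.33891.

[HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.

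[HPS24] L. Hu, C. Peale, J. H. Shen. Multigroup robustness. arXiv:2405.00614.

[JNRR23] C. Jung, G. Noarov, R. Ramalingam, A. Roth. Batch multivalid conformal prediction. ICLR 2023. arXiv:2209.15145.

[NR23] G. Noarov, A. Roth. The scope of multicalibration. arXiv:2302.08507.

[NR26] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

[Oka58] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. Ann. Inst. Statist. Math. 10, 1958.

[SSSS09] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT 2009.

[YL26] H. Ye, H. Li. Multicalibration boosting: theory, convergence, and transferability. arXiv:2605.24364.

## A Missing Details from Section 3

*Proof of Lemma 3.1.* Part (a) is the Cauchy–Schwarz inequality.

For (b), multiply masses and imbalances by $n$. A covered point changes $(b,w)$ to $(b+r,w+1)$. The error increases exactly when $2brw+r^2w>b^2$, which holds because $0<b\le rw$. The case of an uncovered point and $b<0$ is symmetric. If $b\ge1$, an uncovered point lowers $|b|$ and raises $w$.

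For (c), write the square roots of the covered and uncovered masses as $t\cos\theta$ and $t\sin\theta$. Then $b/\sqrt w=t(\cos^2\theta-q)$. The gradient of this function on the quadrant has squared norm $(\cos^2\theta-q)^2+\sin^22\theta\le2$. By (1), its argument moves by at most $\sqrt2\zeta$. ∎

*Proof of Lemma 3.2.* Let $B$ be at level $v$, and write $\varphi(i)=b_\nu(B,v+i)$. By symmetry, assume $\varphi(0)=-b$. Put $\lambda=1.05\rho w/m$.

We have $m\ge50$, so $\rho^2/m^2\le2.04\,\alpha/(m+1)$. Since $w\le1$, we also have $b\ge w\sqrt{\alpha/(m+1)}$. Hence $\lambda\le1.5b$. By (2),
$$\varphi(i)\le-0.95b+i\lambda\qquad(i\ge0).$$

Let the patch move $B$ to $v+d$, where $d\ge0$. The function $\varphi$ reaches a nonnegative value in steps of at most $\lambda+0.05b$. So $|\varphi(d)|\le\lambda/2+0.025b$, which gives $(d+\frac12)\lambda\ge0.925b$. Therefore
$$d\ge d_0:=\left\lfloor0.8b/\lambda+\tfrac12\right\rfloor\ge0.4b/\lambda,$$
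where the last step uses $0.8b/\lambda\ge1/2$.

The change in $\Phi_\nu$ is
$$\frac1m\sum_{i=1}^d\frac{\varphi(i-1)+\varphi(i)}2.$$
Because $d$ is the nearest minimizer, $\varphi(i)<-|\varphi(d)|$ for $0\le i<d$. Every summand is therefore negative. For $i\le d_0$, the summand is at most $-0.95b+(i-\frac12)\lambda\le-0.15b$. The decrease is thus at least
$$\frac{0.06\,b^2}{\lambda m}\ge\frac{b^2}{18\rho w}\ge\frac\alpha{18\rho(m+1)}.\qquad∎$$

*Proof of Lemma 3.4.* We maintain that every site is idle or busy, every traveler is at some $v_i$, and the ballast and alarm have not moved. In such a state, (4) gives the following list of the nonempty move and reset cells.

| Cell | Imbalance | Mass | Error |
|---|---|---|---|
| move $(k,i)$ at home, site idle, $\tau_k$ at $v_i$ | $\sigma$ | $(1+o(1))p$ | $(2+o(1))\varepsilon$ |
| reset $i$ at home, site busy | $-\sigma$ | $(1+o(1))p$ | $(2+o(1))\varepsilon$ |
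| move $(k,i)$ at home, site idle, $\tau_k$ elsewhere | $0$ | $\ge p$ | $0$ |
| move $(k,i)$ at home, site busy with $k'\ne k$ | $\pm\sigma/2$ | $\ge p/2$ | $\le\varepsilon$ |
| move or reset away from home | $0$ or $\pm\sigma$ | $\ge4p$ | $\le\varepsilon/2$ |

In the fourth row, the cell is $A_{i,k}\setminus A_{i,k'}$, possibly with $\tau_k$. In the last row, a traveler contributes $\sigma$. A displaced set $Z_i\cup(A_{i,k}\cap A_{i,k'})$ contributes $-\sigma$ if $k'=k$, and $0$ otherwise. The reset group always has imbalance $-\sigma$ at $v_i$.

Unless all travelers are at $u$ and all sites are idle, some cell belongs to the first two rows. The alarm prevents halting, and its cells have error $\varepsilon$. So a cell from the first two rows is patched.

A first-row cell has imbalance $-\kappa,0,\kappa$ at levels $v_{i+1}-1,v_{i+1},v_{i+1}+1$. It goes to $v_{i+1}$, which advances $\tau_k$ and makes the site busy with $k$. A second-row cell has the same three imbalances around $v_i$. It returns to $v_i$, and the site becomes idle. Each traveler must pass each site exactly once, which proves the lemma. ∎

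*Proof of Proposition 3.5.* One group is the alarm, whose cells have error $\varepsilon\le16\alpha/m$. The other is a class of mass $1/2$ at a middle level $v$. Its scores have density $\rho$ on bin $v$ and are otherwise low or high, with coverage $q+\rho/(3m)$ at $v$. Its error is $\rho^2/(18m^2)>\varepsilon$, so it is selected. Its coverage at $v-1$ is $q-2\rho/(3m)$, so the patch leaves it in place. This repeats forever. ∎

## B Missing Details from Section 4

### B.1 Proof of Theorem 4.1

Let $T=\lfloor20\rho m/\alpha\rfloor$ and $\zeta^2=\alpha/(2000(m+1))$. A patch is specified by a group and two levels. So at most $2((m+1)^2|\mathcal G|)^T$ models can be reached in $T$ or fewer patches.

Consider all events $\{x\in B,\ s\in I\}$, where $B$ is a cell of such a model and $I$ is a union of consecutive bins. By a union bound, (1) holds for all of them with probability at least $1-\delta$. Assume that it does.

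Before the algorithm halts, the chosen cell has empirical error at least $\alpha/(m+1)$. Let $w$ be its empirical mass and $b$ its absolute empirical imbalance. Then $b\ge b^2/w\ge\alpha/(m+1)$. If $I$ has $\ell$ bins and $\theta=\min(1,\ell\rho/m)$, two applications of (1) give
$$\sqrt{\hat{\mathcal S}(x\in B,\ s\in I)}\le\sqrt{\theta\,w_{\mathcal S}(B)}+\zeta\le\sqrt{\theta w}+2\zeta.$$
The square of the right side is at most $1.05\,\theta w+84\zeta^2$, and $84\zeta^2\le0.05b$. This proves (2).

Lemma 3.2 therefore applies in each of the first $T$ rounds. As $\Phi_{\hat{\mathcal S}}$ takes values in an interval of length one, the algorithm halts within $18\rho(m+1)/\alpha<T$ rounds. By Lemma 3.1(c) and the triangle inequality in $\mathbb R^{m+1}$, its output satisfies
$$\sqrt{\mathrm{Err}_{\mathcal S}(f)}\le\sqrt\alpha+2\zeta\sqrt{m+1}\le\sqrt{1.1\alpha}.\qquad∎$$

### B.2 The Event $\mathcal E$

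Now set $\zeta=\alpha^{1.7}$, so that $n\zeta^2\ge\alpha^{-0.1}$. Call a set *basic* if it is a union of at most five sets, each of which is a class, a reservoir part, or a subset of an anchor specified by at most two bits. Let $\mathcal E$ be the event that:

1. inequality (1) holds for $\{x\in X,\ s\in I\}$, for every basic $X$ and every union $I$ of consecutive bins;
2. all sample points have distinct tags;
3. every $V_\ell$ contains at most $\log n$ sample points;
4. at least $\gamma^2n/5$ indices are good.

The first item involves $\mathrm{poly}(1/\alpha)$ events, so it holds with probability $1-o(1)$. The second fails with probability at most $1/n$. The third follows from a union bound, since $V_\ell$ contains $t$ or more points with probability at most $\gamma^t/t!$.

For the fourth, the probability that an index is good tends to $e^{-\gamma}(1-e^{-\gamma}-\gamma e^{-\gamma})\ge\gamma^2/4$. Changing one sample point affects at most two indices, so McDiarmid's inequality applies. Hence $\Pr[\mathcal E]=1-o(1)$.

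We use three consequences of $\mathcal E$.

**(E1)** For a basic set of mass $w$, the empirical mass and imbalances are within $O(\zeta\sqrt w+\zeta^2)$ of the true ones. This is $o(\alpha^2)$ when $w=O(p)$.

**(E2)** A basic set of true imbalance zero has empirical error at most $4\zeta^2$, by Lemma 3.1(c). A disjoint union of $O(R)$ such sets therefore has error $o(\varepsilon)$.

**(E3)** A low class of mass $\mu=\Omega(\alpha^2)$ has empirical mass $O(\mu/m)$ in each bin. After being patched on its own, it has error $O(\mu/m^2)$. By Lemma 3.1(a), patched low classes of total mass $O(\alpha)$ have total error $o(\varepsilon)$, even if some share a level.

From now on, errors are empirical unless stated otherwise. Note that $j/n=O(\alpha^2)$, $\log n=o(j)$, and $r^2j/n=(0.3+o(1))\varepsilon$.

### B.3 Proof of Lemma 4.3

We maintain the invariant of Lemma 3.4, with two additions. First, each completed move that has a request has removed exactly one covered sample point from the requested part. We call these points *collected*. Second, no other sample point of the additional classes has moved.

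The collected points have total mass $O(\alpha^2)$. An atom holds at most one sample point, and the reservoirs have imbalance zero at their own levels. By (E1), each imbalance in the table changes by $O(\alpha^2)$. The error bounds in the table therefore hold up to $o(\varepsilon)$.

For cells in the first two rows, the same $O(\alpha^2)$ bound applies to the imbalance at every level. Since $\alpha^2=o(\kappa)$, their destinations are unchanged.

The remaining cells have smaller errors:

- Alarm cells have error $(1+o(1))\varepsilon$, and $g^*$ has error $o(\varepsilon)$.
- Away from home, the down, up and exit cells contain ballast and have imbalance $O(\alpha^2)$. Their errors are $o(\varepsilon)$.
- The home cells of these groups, and the home cell of a move $(k,i)$ whose site is busy with $k$, contain only collected points and $O(\log n)$ others. The collected points are all covered. By Lemma 3.1(a), these errors are at most $(r^2(5j+1)+O(\log n))/n=(1.5+o(1))\varepsilon$.

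So the algorithm again patches a cell from the first two rows. A reset involves no reservoir point.

Consider a move that has a request. The cells in its family differ only in the added atom. The requested part initially holds $\Omega(np/m)$ covered sample points, and $j=o(np/m)$, so some remain. By Lemma 3.1(b), a cell of largest error uses an atom holding one of them. In a rare part, a covered point has its score in bin $u$. This preserves the invariant.

Finally, a collected point that arrives at $v_i$, with $i<R$, belongs to every move group at site $i$. It leaves with the next move there. Such a move occurs, because the traveler that brought the point must itself leave. Hence all collected points reach $u$. ∎

### B.4 Proof of Lemma 4.4

In this proof we multiply masses, imbalances and errors by $n$. Let $H_\chi$ be the set of collected points of color $\chi$, and let $H=H_1\cup H_2$. Then $|H|=4j$. The imbalance of $H$ is $4rj$ at $u$ and $4rj-h$ at $u-1$. Also $0\le8rj-h<1$.

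Call the home cells of the down, up and exit groups *active*. Suppose that only active cells have been patched since the end of Lemma 4.3. Then the estimates in B.3 give the following for the other cells. Alarm cells have error
$$(1+o(1))\varepsilon n=(10/3+o(1))r^2j,$$
and all the rest have error at most $(1/2+o(1))\varepsilon n$. We follow the run through three kinds of state.

**$H$ is at $u$.** The exit cell is $H_1\cup H_3$, with error exactly $r^2(4j+1)$. Each up cell has at most one point.

A down cell consists of $H$, some number $t\le2$ of points of $F_\ell$, and some number $t'\le\log n$ of points of $V_\ell$. If $t'=0$, its error is $r^2(4j+t)$. If $t'\ge1$, its imbalance lies in $[0,r(4j+t-1)]$, because $q\ge r$. Its error is then less than $r^2(4j+t-1)\le r^2(4j+1)$.

So the algorithm picks either the exit cell or a down cell with $t\ge1$ and $t'=0$. *It cannot pick the exit cell while some down cell has $t=2$ and $t'=0$.*

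A chosen down cell has positive imbalance at $u$ and negative imbalance at $u-1$. The two sum to $8rj-h+2rt>0$, so the cell moves to $u-1$. All of $V_\ell$ is now at $u-1$. No sample point of $g^*$ has moved, so the empirical error of $g^*$ is unchanged.

**$H$ is at $u-1$.** The exit cell is $H_3$, with error $r^2(j+1)$. Each down cell has $O(\log n)$ points. Each up cell has error $(4+o(1))r^2j$, so an up cell is chosen.

Every down patch uses up a sample point of $F$, and $U$ has more sample points than $F$. So a point of $U$ remains at $u-1$. By Lemma 3.1(b), the chosen cell contains one.

This cell has negative imbalance at $u-1$ and positive imbalance at $u$. The two sum to $8rj-h-2q<0$, so the cell moves to $u$.

These two states alternate. The sample points of $F$ are finite in number, so the exit cell is eventually chosen. If $\ell$ is good and no down group with index $\ell$ has been patched, then some down cell has $t=2$ and $t'=0$. Hence every good $V_\ell$ moves to $u-1$ before the exit. No up cell meets $V$, so these sets stay there.

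**After the exit.** The exit cell has imbalance $r(4j+1)$ at $u$ and $-(2+o(1))rj$ at $u-1$. It moves to $u-1$, which separates $H_1$ from $H_2$.

Now the down cells have error $(1+o(1))r^2j$, the up cells have error $(3+o(1))r^2j$, and the exit group has no sample points at home. Since $3<10/3$, every unpatched alarm packet has larger error than these cells. By (E3), patched packets contribute negligibly.

The algorithm therefore patches only fresh alarm packets from now on. Once all are patched, every group has error $O(R\varepsilon n)=o(\alpha n)$. So it halts by that time. ∎

### B.5 Proof of Lemma 4.5

We treat the instance of Section 4.2. For the instance of Section 3.2, omit the additional classes and take $\zeta=0$.

Let $z$ be the level nearest to $m/2$, where everything starts. Add a class $N^*$ of mass $\gamma$, with the score distribution of ballast, to every existing group.

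Also add a *starter* group, which keeps the algorithm running during loading. It consists of $R$ new low packets of mass $3\alpha/(r^2R)$. Give them distinct target levels in $[0.6m,0.85m]$. Its true error is $3\alpha$ as long as its packets are at middle levels.

**Loaders.** We divide everything that must be moved into pieces of *cargo*. The *target* of a piece is its prepared level, or the level just assigned. Each piece has a *size* $w$ that is at least its mass.

- *Heavy* pieces are the ballast classes, the sets $Z_i\cup A_i$, the reservoirs and the starter packets, all with $w=4p$, and $V\cup V'$, with $w=\gamma/r$.
- *Medium* pieces are the alarm packets, with $w=\gamma/m$.
- *Light* pieces are the travelers and the batches of a fixed partition of $F$ and $U$, all with $w=\sigma/r$. We use at most $4K$ batches, each of mass at most $\sigma$.

For each piece $X$ with target $v^*$, add a *carrier* class of mass $2w/r$. At a threshold $t\in[1/8,7/8]$, its score distribution function is
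$$q-\frac{r}{2w}\,b(X,v^*)+\frac r2\Big(t-\frac{v^*}m\Big).$$
This lies in $[0,1]$ because $|b(X,v^*)|\le w$ and $r\le q$. The remaining scores are low or high. We include the new classes and the batches in the definition of basic sets, which keeps $\Pr[\mathcal E]=1-o(1)$.

The *loader* of $X$ is the group consisting of $X$ and its carrier. A light loader also contains all the ballast classes $N_v$.

The union of $X$ and its carrier has imbalance zero at $v^*$. At a middle level $v$, its imbalance has the sign of $v-v^*$ and magnitude at least $w|v-v^*|/m$. Its sampling error is $O(\zeta\sqrt w+\zeta^2)=o(w/m)$, since $w=\Omega(\alpha^{4/3})$. Every target is at distance at least $m/11$ from $z$. So this union has error $\Theta(w)$ at $z$, and patching it sends it exactly to $v^*$.

**The order of loading.** While cargo is being loaded, the errors are as follows.

- A waiting heavy loader has error $\Omega(\alpha^{2/3})$ at $z$.
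- A waiting medium loader has error $\Theta(\alpha)$ at $z$.
- A waiting light loader has error $O(\alpha^{4/3})$ at $z$, by (E2) and Lemma 3.1(a). Once the ballast has left $z$, this error is $\Theta(\alpha^{4/3})$.
- The starter's cell at $z$ has error $O(\alpha)$, and is empty once the heavy pieces are loaded. Its other nonempty cells have error $\Theta(\alpha^{5/3})$.
- All other loader cells have error $o(\varepsilon)$, by (E2).
- All cells of the original groups have error $O(\alpha^2)$, provided the heavy pieces are loaded first.

We verify the last item. At $z$, a cell of an original group contains $N^*$ and $O(R)$ basic sets of imbalance zero. The rest of the cell has imbalance $O(\alpha)$, so together with $N^*$ it has error $O(\alpha^2/\gamma)$. Now apply (E2) and Lemma 3.1(a).

At a working level, a cell that contains a traveler, a key or part of an anchor has mass $\Omega(p)$ and imbalance $O(\sigma)$. Any other cell there consists of basic sets of imbalance zero and $O(\log n)$ further points. A loaded alarm packet has error $O(\varepsilon)$.

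Comparing these orders, the algorithm patches the heavy loaders first, then the medium loaders, then the light loaders. The starter prevents halting during these steps. Next it patches the starter's packets, while the loaded alarm prevents halting. At all times, the starter or the alarm has true error at least $3\alpha$. The original classes are now at their prepared levels.

**The rest of the run.** The class $N^*$ forms a cell of error $o(\varepsilon)$ at $z$. By (E3), the starter has total error $o(\varepsilon)$. We check the loaders in the states described by Lemmas 3.4, 4.3 and 4.4.

- The ballast classes and $V\cup V'$ lose no sample points, so their loaders keep error $o(\varepsilon)$.
- A reservoir loses at most $K$ sample points, and $K/n=o(\varepsilon)$. All cells of its loader have error $o(\varepsilon)$.
- The loader of $Z_i\cup A_i$ keeps true imbalance zero at $v_i$, because $b(Z_i\cup A_{i,k},v_i)=0$. Its cell at $v_{i+1}$ is the same set as the reset cell, so patching it is a reset.
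- When a starter or alarm packet of mass $\mu$ leaves its carrier, the carrier has error $O(\mu^2/w)+O(\zeta^2)=o(\varepsilon)$. The packet has error $o(\varepsilon)$ by (E3).
- Each nonempty cell of a light loader contains ballast and has absolute imbalance at most $(1+o(1))\sigma$. Its error is at most $(1/2+o(1))\varepsilon$.

Every patch in those lemmas has error at least $(1-o(1))\varepsilon$, so the new groups introduce no new choices. Each new group has total error $O(R\varepsilon)=o(\alpha)$, so the new groups do not affect the stopping test either. ∎
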